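# Sleeping Dueling Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a learner must remember in sleeping dueling bandits with totally ordered stochastic preferences and adversarial availabilities. The optimal policy is a ranking of the $K$ items and fits in $K\log_2K$ bits, yet the known algorithms keep a statistic for every pair. We show that the memory threshold for logarithmic regret is $\log_2p_K=(1/4+o(1))K^2$ bits, where $p_K$ is the number of partial orders on $K$ items. A learner with fewer than $p_K$ states has regret $\Omega_K(\sqrt T)$, even if all gaps equal a known $\Delta$. With $O(\log(K\log T/\Delta))$ bits above the threshold, the regret is $O_K(\log T/\Delta)$. We also determine the trade-off below the threshold, for long horizons and up to logarithmic factors. The optimal regret with $B$ bits is $K^2\sqrt T/B$ from $B\approx K^{3/2}$ to $B=(1/4-\varepsilon)K^2$. For available sets of bounded size, it stays at $\sqrt{KT}$ from $B\approx K^{3/2}$ down to $B\approx K$.

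## 1 Introduction

In a dueling bandit problem, a learner repeatedly picks two of $K$ items, sees which one wins a noisy comparison, and competes with the best item [19]. Saha and Gaillard [15] let an adversary decide which items are awake in each round, and compare the learner with the best awake item. They call this model DB-SPAA. For totally ordered preferences they obtain regret logarithmic in the horizon $T$, and they give a schedule that makes the learner pay for all $\binom K2$ pairs.

Both of their algorithms store a win count for every ordered pair, and it is not evident that such a table is needed. The object being learned is only a ranking. With numerical rewards, sleeping bandits reach logarithmic regret from two counters per item [10]. With duels but no sleeping, and a known gap, a knockout tournament needs only a few counters in total. We ask what regret is possible when the two features are combined and the learner has $B$ bits. To our knowledge, this has not been studied. Our contributions are the following.

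**1.** We prove two lower bounds (Sec. 3, Thm. 2). Let $p_K$ be the number of partial orders on $K$ labeled items. A learner with fewer than $p_K$ states has regret $\Omega_K(\sqrt T)$. If $B\le K^2/8$, its regret is
$$\Omega\big(\min\{\sqrt K,\;K^2/B\}\,\sqrt T\big).$$
Both bounds hold when all gaps equal a known $\Delta$ and at most two items are awake at a time.

**2.** We show that the threshold is sharp (Sec. 4, Thm. 4). The algorithm `SlDB-PO` has logarithmic regret with $\log_2p_K+O(\log(K\log T/\Delta))$ bits.

**3.** We design `SlDB-Audit`, which attains the rate $K^2\sqrt T/B$ for arbitrary available sets once $B$ exceeds $K^{3/2}$, up to logarithmic factors (Sec. 5, Thm. 6). It rests on a data structure that relies on an unverified comparison only if its failure would reveal many new relations by transitivity.

Together these results give the following picture for equal gaps and long horizons. Logarithmic factors are omitted; Cor. 10 is the exact statement.

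| Memory in bits | Regret | Available sets |
|---|---|---|
| $K\lesssim B\le K^{3/2}$ | $\sqrt{KT}$, tight | bounded size |
| $K^{3/2}\lesssim B\le(\frac14-\varepsilon)K^2$ | $K^2\sqrt T/B$, tight | arbitrary |
| $B\ge(\frac14+\varepsilon)K^2$ | at most $K^2/\Delta$ | arbitrary |

**Related Works.** After [15], Gaillard, Saha and Dan [6] obtained gap-free regret of order $\sqrt T$ for sleeping duels, using one weight per ordered pair. Neither paper treats memory as a constraint.

Ordinary stochastic bandits admit logarithmic regret in a constant number of words [13], and small-space methods exist for noisy selection [3] and Lipschitz duels [17]. Memory lower bounds are known for streamed arms [1], adversarial experts [14, 18] and batched bandits [9]. The proof in [9] reads hidden bits off a thresholded exploration profile, as our Lem. 3 does. Closest to our threshold is the $\Omega(K^2)$ space bound for one-pass topological sorting of Chakrabarti et al. [5]. Like them, we use an indexing argument and the fact that a new arc keeps a graph acyclic exactly when no opposite path exists. Our learner, however, may err and may buy any comparison again.

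Our algorithms borrow several ideas. Predicting with the option to abstain comes from [12, 16], and random label checks from label-efficient prediction [4, 8]. Counting occurrences after a random stream position comes from [2]. Lem. 9 is the classical halving method for total orders [7].

## 2 Problem Formulation

**Notations.** Let $[K]=\{1,\dots,K\}$, with $K,T\ge2$. We write $H$ for entropy in bits, $h$ for the binary entropy function, and $h^{-1}:[0,1]\to[0,1/2]$ for its inverse. An arc $a\to b$ records that $a$ is better than $b$. Put $B^*=\log_2p_K$. Kleitman and Rothschild [11] proved that
$$B^*=K^2/4+3K/2+O(\log K).$$
Orienting the subgraphs of a balanced complete bipartite graph in either direction shows that $B^*\ge K^2/4$ for all $K\ge2$.

**Setup.** The items have an unknown strict total order $\succ$. If $i\succ j$, then $i$ beats $j$ in a duel with probability $1/2+\Delta(i,j)$, independently of the past. A duel of an item with itself is a fair coin, and $\Delta(i,i)=0$. Nonempty *menus* $S_1,\dots,S_T\subseteq[K]$ are fixed in advance and revealed one at a time. In round $t$ the learner picks $x_t,y_t\in S_t$ and sees the outcome $o_t$.

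We assume $\Delta\le\Delta(i,j)\le\Delta_{\max}$ whenever $i\succ j$, for a known $\Delta>0$. An *equal-gap instance* has $\Delta_{\max}=\Delta$.

**Definition 1.** A *$B$-bit learner* has at most $2^B$ states, where $B\ge0$ is real. Its duel is a function of $t$, its state, $S_t$ and a random string $\omega$. Its next state is a function of these and $o_t$.

Only memory carried between rounds is charged. Our lower bounds allow $\omega$ to be reread freely, while our algorithms use fresh coins only.

**Objective.** Let $i_t^*$ be the best item of $S_t$. The regret is
$$R_T=\sum_{t=1}^T\frac{\Delta(i_t^*,x_t)+\Delta(i_t^*,y_t)}2 .$$
Let $M_T$ count the *suboptimal* rounds, those with $(x_t,y_t)\ne(i_t^*,i_t^*)$. Then $R_T\le\Delta_{\max}M_T$. We write $\mathcal R_m(B)$ for the minimax expected regret of $B$-bit learners over equal-gap instances with menus of size at most $m$. Thus $\mathcal R_2(B)\le\mathcal R_m(B)\le\mathcal R_K(B)$ for $2\le m\le K$.

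**Tests.** Put $N=\lceil\ln T/\Delta^2\rceil$. A *test* of a pair consists of $N$ duels on it, not necessarily consecutive, and its *verdict* is the majority winner. A test occupies $O(\log N)$ bits. In our algorithms each duel serves at most one test, so at most $T$ tests receive a duel. Draw the $N$ outcomes of each test at its first duel. Hoeffding's inequality then gives
$$\Pr(\text{some verdict is false})\le Te^{-2N\Delta^2}\le1/T.\tag{1}$$

## 3 Lower Bound

A learner avoids regret only by dueling an item with itself, and such a duel teaches nothing. To play it safely, the learner must know that the winner is forced by earlier comparisons. The forced relations form a partial order, and every partial order can occur.

**Theorem 2 (Lower bound with $B$ bits).** *There is an absolute constant $c_0>0$ such that the following holds for $\Delta\le1/4$ and $T\ge2K/\Delta^2$.*

*(a) If $B<B^*$, then $\mathcal R_2(B)\ge c_0\,h^{-1}\big((B^*-B)/K^2\big)\sqrt T$.*

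*(b) If $B\le K^2/8$, then $\mathcal R_2(B)\ge c_0\min\{\sqrt K,K^2/B\}\sqrt T$.*

Both parts use the same building block. Let $\Omega$ be a set of ordered pairs of distinct items, let $X\in\{0,1\}^\Omega$, and let $q\ge1$ be an integer. A *phase* has $2q$ slots of $\ell=\lceil q/\Delta^2\rceil$ rounds each, so it lasts at most $4q^2/\Delta^2$ rounds. Draw $\tau\in[2q]$ and $e_1,\dots,e_{2q}\in\Omega$ uniformly and independently of everything earlier. Slot $k$, with $e_k=(a,b)$, is one of the following:

- a *decoy*, if $k<\tau$ and $X_{e_k}=1$: the menu is $\{a,b\}$ and $a\succ b$;
- a *trap*, if $k=\tau$ and $X_{e_k}=0$: the menu is $\{a,b\}$ and $b\succ a$;
- a singleton menu, in every other case.

**Lemma 3 (Regret of one phase).** *Let $\Delta\le1/4$, and let $X$ be random and independent of $\omega$, with $H(X)\ge B$. The expected regret of a $B$-bit learner during the phase is at least*
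$$\frac q{512\Delta}\;h^{-1}\!\Big(\frac{H(X)-B}{|\Omega|}\Big),$$
*even if its initial state depends on $X$.*

**Proof (sketch).** Checking decoys is costly because they are frequent, and trusting the trap is costly because a slot is long. A good learner must therefore predict $X_e$ from its state, which $B$ bits do not allow. Part (a) uses one phase in which $X$ is a uniformly random partial order. Part (b) needs about $\min\{K,(K^2/B)^2\}$ traps that are consistent with one another and with all decoys. We replace the items in a pair-by-pair schedule like that of [15] by groups, visit pairs of groups along antidiagonals, and retire both items of each trap. Appendix A gives the proofs. $\square$

**Remark 1.** Neither bound improves as $\Delta$ grows. Below the threshold, well-separated preferences do not lead to logarithmic regret.

## 4 `SlDB-PO`: A Logarithmic Regret Algorithm

**Main ideas.** We store the known partial order $Q$ by its index among all $p_K$ partial orders. There is no room for a test on every pair. We therefore split the pairs into $\lceil\binom K2/G\rceil$ bins of at most $G$ pairs, and run one test per bin. Each bin tests the pair that appears at a random position, which favors pairs that will appear again.

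> **Algorithm 1: `SlDB-PO`**, with bin size $1\le G\le\binom K2$. Initially $Q$ has no relations.
>
> 1. If $S_t$ has a unique $Q$-maximal item, duel it with itself.
> 2. Otherwise duel the lexicographically first pair of $Q$-maximal items of $S_t$. This round is a *tick* of the pair's bin.
> 3. Each bin groups its ticks into *cycles*. At the start of a cycle it draws $\theta\in[2GN]$ uniformly. It tests the pair played at tick $\theta$, using that pair's ticks from $\theta$ onward.
> 4. If the test finishes, the cycle ends in *success*: add the verdict to $Q$ and close transitively. If $2GN$ ticks pass without success, the cycle ends in *failure* and the test is dropped.

**Theorem 4 (Regret and memory of `SlDB-PO`).** *For arbitrary menus, Algorithm 1 uses $B^*+O\big(\frac{K^2}G\log(GN)\big)$ bits and satisfies $\mathbb E[M_T]\le3GK^2N+1$.*

The proof, in Appendix B, shows that failures are no more frequent than successes in expectation.

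**Remark 2 (Sharpness of the threshold).** With $G=\binom K2$, the memory is $B^*+O(\log(KN))$ and the equal-gap regret is $O(K^4\log T/\Delta)$. With $B^*-1$ bits, Thm. 2(a) gives regret $\Omega(\sqrt T/(K^2\log K))$. Taking $G=\Theta_\varepsilon(\log N)$ costs $\varepsilon K^2$ extra bits and gives regret $O_\varepsilon(K^2\log T\log N/\Delta)$. This is within a factor $\log N$ of the lower bound stated in [15] for unlimited memory.

## 5 `SlDB-Audit`: A Small-Memory Algorithm

**Main ideas.** Below the threshold, the learner must act on relations it cannot certify, and occasionally check them. We separate the combinatorial part of this task from the statistical part.

**Definition 5.** A *ledger* is a deterministic data structure. Given a menu $S$, it makes one of two responses without changing its state.

- It *asks* about a nonempty set $Z\subseteq S$ of even size. It can then be updated with the better half of $Z$.
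- It *bets*. It names a set $C\subseteq S$ containing the best item of $S$, and a *champion* $c\in C$. For each $z\in C\setminus\{c\}$ it names a *witness* $w_z\in S\setminus\{z\}$ and a probability $\pi_z>0$, with $\sum_z\pi_z\le1$. It can then be updated with a relation $z\succ w_z$. This update is a *refutation* of *price* $1/\pi_z$.

It is a *$(\beta,U,F)$-ledger*, with $U,F\ge1$, if under every order and every sequence of truthful updates it fits in $\beta$ bits, receives at most $U$ updates, and accumulates total price at most $F$.

Algorithm 2 turns a ledger into a learner. *Audits* catch wrong bets that recur within a short window. A *scout* item, followed over many windows, answers asks and catches the remaining wrong bets.

> **Algorithm 2: `SlDB-Audit`**, given a $(\beta,U,F)$-ledger. Put $W=\lceil\sqrt{NT/F}\rceil$.
>
> Time is divided into *sweeps*, and each sweep into *windows* of $W$ rounds. Each sweep draws a uniform scout $\xi\in[K]$ and opens a test of $(\xi,v)$ for every $v\ne\xi$. Each window draws a uniform position $\theta\in[W]$. In round $t$, obtain the ledger's response to $S_t$.
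>
> 1. If $\xi\in S_t$ and a scout test $(\xi,v)$ with $v\in S_t$ is unfinished, play the first such pair for that test. This is a *scout round*.
> 2. Otherwise the round is *free*, and the following steps run.
>    - (a) If the round is at position $\theta$ and the ledger bets, choose $z$ with probability $\pi_z$, or none with the remaining probability. Open an *audit*, which is a test of $(z,w_z)$.
>    - (b) If $S_t$ contains the pair of an unfinished audit, play it. Otherwise play $(c,c)$ on a bet, and any duel on an ask.
>    - (c) If the audit has just finished in favor of $z$, refute the bet on which it was opened.
>    - (d) If (c) did not apply, consult the scout's verdicts. If the ledger asks about $Z\ni\xi$ and $\xi$ beats exactly $|Z|/2$ items of $Z$, answer the ask. If it bets and $\xi\in C\setminus\{c\}$ beats $w_\xi$, refute the bet.
> 3. End the sweep after an update, after $K^2$ windows, or after $K^2N$ asks. An audit expires with its window, and all tests expire with their sweep.

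If a false verdict would make the ledger overflow or become undefined, the learner plays arbitrarily from then on.

**The guard ledger.** Suppose that many items are known to beat $b$, and that $a$ is known to beat many others. The discovery $b\succ a$ would place the whole first group above the second. We color the stored arcs so that many of the resulting relations are guaranteed to be new.

Fix an integer $d$ with $\sqrt K\le d\le K$. The *scales* are the powers of two $s$ with $1\le s\le K/2$. The ledger stores a permanent arc set $\Gamma$ and, for each scale, a *buffer* $\mathcal H_s$ of arcs. All start empty. Let $>_\Gamma$ be the transitive closure of $\Gamma$, and define:

- $\lambda(a)$, the number of items $v$ with $a>_\Gamma v$;
- $\mu_s(b)$, the $sd$-th smallest value of $\lambda(u)$ over $u>_\Gamma b$, counted with multiplicity, or $K$ if there are fewer than $sd$ such items;
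- the *color* $\chi_s(a,b)$, which is $0$ if $\mu_s(b)\le\lambda(a)$, and otherwise is the unique integer in $(\lambda(a),\mu_s(b)]$ divisible by the highest power of two.

A pair $(a,b)$ is *$s$-guarded* if, among the arcs of $\mathcal H_s$ with color $\chi_s(a,b)$, at least $2sd$ leave $a$ and at least $2sd$ enter $b$.

Given $S$, let $C$ consist of the items of $S$ that no item of $S$ beats according to $>_\Gamma$ or a buffer arc. The *level* $s(z)$ of $z\in C$ is the largest scale $s$ such that $(w,z)$ is $s$-guarded for some $w\in C\setminus\{z\}$. It is $0$ if no such scale exists. The ledger responds as follows.

- **Ask.** If some scale $s$ has at least $2s$ items of $C$ with level below $s$, ask about $2s$ of them. On an answer, add to $\mathcal H_s$ all $s^2$ arcs from the better half to the worse half.
- **Bet.** Otherwise choose a champion of minimum level. For every other $z\in C$, choose $w_z$ attaining its level and put $\pi_z=1/(8s(z)^2)$. On a refutation at level $s$, add to $\Gamma$ the arc $z\to w_z$, together with $2sd$ guarding arcs entering $z$ and $2sd$ guarding arcs leaving $w_z$. Then empty all buffers.

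All remaining choices are made lexicographically.

**Theorem 6 (Regret and memory of `SlDB-Audit`).**

*(a) For arbitrary menus, Algorithm 2 with the guard ledger runs in polynomial time, uses $O(Kd\log^3K+K\log N+\log T)$ bits, and satisfies*
$$\mathbb E[M_T]=O\Big(\frac Kd\sqrt{NT}+K^8N\Big).$$
*On equal-gap instances its regret is therefore $O\big(\frac Kd\sqrt{T\log T}+K^8\log T/\Delta\big)$.*

*(b) For menus of size at most $m$, another ledger gives $O(K\log^2K+K\log N+\log T)$ bits and $\mathbb E[M_T]=O\big(\sqrt{mKNT\log K}+K^7N\big)$.*

The theorem follows by substitution from the next three lemmas, which are proved in Appendix C.

**Lemma 7.** *With a $(\beta,U,F)$-ledger, Algorithm 2 uses $\beta+O(K\log N+\log T)$ bits and satisfies $\mathbb E[M_T]\le4\sqrt{FNT}+F+3K^5UN$.*

**Lemma 8.** *The guard ledger is an $\big(O(Kd\log^3K),\,K^3,\,2K^2/d^2\big)$-ledger, and it runs in polynomial time.*

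**Lemma 9.** *For menus of size at most $m$, there is an $\big(O(K\log^2K),\,K\log_2K,\,mK\log_2K\big)$-ledger.*

We can now assemble the trade-off. The notation $\widetilde\Theta$ hides powers of $\log T$.

**Corollary 10 (Memory versus regret).** *Fix $\varepsilon\in(0,1/4)$ and $m\ge2$. There is $C_0=C_0(\varepsilon)$ such that the following holds for $\Delta\le1/4$ and $T\ge K^{16}/\Delta^2$.*

1. *If $C_0K\log^2T\le B\le K^{3/2}$, then $\mathcal R_m(B)=\widetilde\Theta_m(\sqrt{KT})$.*
2. *If $C_0K^{3/2}\log^3T\le B\le(1/4-\varepsilon)K^2$, then $\mathcal R_2(B)$ and $\mathcal R_K(B)$ are both $\widetilde\Theta_\varepsilon(K^2\sqrt T/B)$.*
3. *If $B\ge(1/4+\varepsilon)K^2$ and $K\ge C_0\log T$, then $\mathcal R_K(B)=O_\varepsilon(K^2\log T\log N/\Delta)$.*

**Proof.** The condition on $T$ gives $\log(KN)=O(\log T)$ and $K^8/\Delta\le\sqrt T$. Item 1 combines Thms. 2(b) and 6(b). For item 2, take $d=\Theta(B/(K\log^3K))$ in Thm. 6(a). The matching lower bound is Thm. 2(b) if $B\le K^2/8$, and Thm. 2(a) otherwise. Item 3 is Thm. 4 with $G=\Theta_\varepsilon(\log N)$, together with the estimate of $B^*$ from [11]. $\square$

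**Remark 3 (Unknown gaps).** The algorithms use $\Delta$ only through the requirement $N\ge\ln T/\Delta^2$. If $\Delta$ is unknown, Thms. 4 and 6 bound $M_T$ with $N=\lceil\ln^2T\rceil$ as soon as $\ln T\ge\Delta^{-2}$.

## 6 Conclusion and Perspective

Logarithmic regret in sleeping dueling bandits requires enough memory for an arbitrary partial order, although the target is a single total order. With less memory the regret grows as $\sqrt T$. Between $K^{3/2}$ and $(1/4-\varepsilon)K^2$ bits, its coefficient is inversely proportional to the memory, up to logarithmic factors.

**Future Works.** For unrestricted menus and fewer than $K^{3/2}$ bits, our bounds do not match. We have not optimized the additive term $K^8N$, and reducing it would extend Cor. 10 to shorter horizons. The analysis of `SlDB-Audit` also uses that the menus are fixed in advance. We do not know whether menus that react to audits change the trade-off.

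## References

[1] A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT 2022.

[2] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58, 1999.

[3] S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020.

[4] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory* 51, 2005.

[5] A. Chakrabarti, P. Ghosh, A. McGregor, S. Vorotnikova. Vertex ordering problems in directed graph streams. SODA 2020.

[6] P. Gaillard, A. Saha, S. Dan. One arrow, two kills: a unified framework for achieving optimal regret guarantees in sleeping bandits. AISTATS 2023.

[7] S. Goldman, R. Rivest, R. Schapire. Learning binary relations and total orders. *SIAM J. Comput.* 22, 1993.

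[8] D. Helmbold, S. Panizza. Some label efficient learning results. COLT 1997.

[9] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

[10] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning* 80, 2010.

[11] D. Kleitman, B. Rothschild. Asymptotic enumeration of partial orders on a finite set. *Trans. Amer. Math. Soc.* 205, 1975.

[12] L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML 2008.

[13] D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS 2018.

[14] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS 2023.

[15] A. Saha, P. Gaillard. Dueling bandits with adversarial sleeping. NeurIPS 2021; arXiv:2107.02274.

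[16] A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NIPS 2010.

[17] M. Sharma, S. Jain, V. Aggarwal, G. Ghalme. Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523, 2026.

[18] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC 2022.

[19] Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The $K$-armed dueling bandits problem. *J. Comput. Syst. Sci.* 78, 2012.

---

# Supplementary: Sleeping Dueling Bandits with Bounded Memory

## A Appendix for Sec. 3

### A.1 Proof of Lem. 3

Fix $\omega$, a slot, and the learner's state at its start. For $e=(a,b)$, let $r^+(e)$ be the expected regret over the slot if the menu is $\{a,b\}$ and $a\succ b$. Define $r^-(e)$ in the same way for $b\succ a$.

**Lemma 11.** *If $r^+(e)<1/(256\Delta)$, then $r^-(e)\ge\Delta\ell/4$.*

**Proof.** Let $Y$ count the rounds of the slot whose duel is not $(a,a)$. Under $a\succ b$ each such round costs at least $\Delta/2$, so $\mathbb E_+Y<1/(128\Delta^2)$. Only these rounds can distinguish the two orientations. Since $\Delta\le1/4$, each contributes at most
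$$\mathrm{kl}\big(\tfrac12+\Delta,\tfrac12-\Delta\big)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$$
to the divergence between the two transcript laws. By the chain rule this divergence is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$.

As $\ell\ge\Delta^{-2}$, Markov's inequality gives $\Pr_+(Y\ge\ell/2)\le1/64$. Hence $\Pr_-(Y<\ell/2)\ge1/2$. Under $b\succ a$ every duel $(a,a)$ costs $\Delta$, which proves the claim. $\square$

Now fix $k\le q$, and let $\zeta$ be the state at the start of slot $k$. Write $\Pr'$ for probability conditional on $\tau\ge k$. Under $\Pr'$, the three variables $(X,\omega,\zeta)$, $e_k$ and $\tau$ are independent, and $(X,\omega)$ has its original law. Define
$$\widehat X_e=\mathbf 1\{r^+(e)<1/(256\Delta)\},\qquad \eta=\Pr{}'(\widehat X_{e_k}\ne X_{e_k}).$$
The vector $\widehat X$ is a function of $(\omega,\zeta)$, and $\zeta$ takes at most $2^B$ values. Subadditivity, Fano's inequality and concavity give, under $\Pr'$,
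$$H(X)-B\le H(X\mid\omega,\zeta)\le\sum_{e\in\Omega}h\big(\Pr{}'(\widehat X_e\ne X_e)\big)\le|\Omega|\,h(\eta).$$
Thus $\eta\ge h^{-1}\big((H(X)-B)/|\Omega|\big)$.

We have $\Pr(\tau>k)\ge1/2$ and $\Pr(\tau=k)=1/(2q)$. By Lem. 11 and $\ell\ge q/\Delta^2$, the expected regret of slot $k$ is at least
$$\frac12\cdot\frac1{256\Delta}\Pr{}'(X_{e_k}=1,\widehat X_{e_k}=0)+\frac1{2q}\cdot\frac{\Delta\ell}4\Pr{}'(X_{e_k}=0,\widehat X_{e_k}=1)\ \ge\ \frac\eta{512\Delta}.$$
Summing over $k\le q$ finishes the proof. $\square$

### A.2 Proof of Thm. 2

In both parts we draw a schedule of oriented pairs independently of the learner, pad it to length $T$ with singletons, and check that its arcs form an acyclic graph. Any linear extension then gives an equal-gap instance, and the law of the interaction does not depend on which one is chosen. A bound on the average regret therefore holds for some fixed instance.

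**Part (a).** Let $Q$ be a uniformly random strict partial order. Let $\Omega$ contain all ordered pairs of distinct items, and put $X_{(a,b)}=\mathbf 1\{a>_Qb\}$. Then $H(X)=B^*$ and $|\Omega|\le K^2$. Run one phase with $q=\lfloor\Delta\sqrt T/2\rfloor\ge1$, which fits in $T$ rounds.

Every decoy arc belongs to $Q$. A trap adds $b\to a$ only when $a\not>_Qb$, so it creates no cycle. Since $q\ge\Delta\sqrt T/4$, Lem. 3 gives the claim.

**Part (b).** Put
$$n=\Big\lfloor\min\Big\{\sqrt{K/6},\ \frac{K^2}{576B}\Big\}\Big\rfloor .$$
If $n=0$, then $\min\{\sqrt K,K^2/B\}<576$. The claim then follows from (a), because $B^*-B\ge K^2/8$. Otherwise put $d=\lfloor K/(6n)\rfloor$. Then $d\ge n$ and $d\ge K/(12n)$, so $nd^2\ge4B$.

*The schedule.* Choose disjoint groups $A_1,\dots,A_n$ and $A'_1,\dots,A'_{2n}$ of $2d$ items each. There are $n$ stages. Stage $r$ uses the $n$ *blocks* $(i,j)$ with $i\in[n]$ and $i+j=n+r$. No two blocks of a stage share a group.

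At the start of a stage, select the first $d$ unretired items of each group. Block $(i,j)$ consists of the $d^2$ pairs $(a,b)$ of selected items with $a\in A_i$ and $b\in A'_j$. Give each such pair an independent fair bit $X_{(a,b)}$, and declare all $n$ blocks open.

The stage runs $\lceil n/2\rceil$ phases with $q=\lfloor\Delta\sqrt T/(2n)\rfloor\ge1$. In each phase, $\Omega$ is the union of the open blocks. After the phase, close the block containing $e_\tau$ and retire both items of $e_\tau$, whether or not the trap was shown.

Each group loses at most one item per stage, so $d$ unretired items always remain. There are between $n^2/2$ and $n^2$ phases, and they last at most $4n^2q^2/\Delta^2\le T$ rounds in total.

*Acyclicity.* Decoy arcs go from the groups $A_i$ to the groups $A'_j$, and trap arcs go the other way. A simple cycle would have the form
$$b_1\to a_1\to b_2\to a_2\to\dots\to a_k\to b_1,$$
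where $(a_u,b_u)$ is a trap in some block $(i_u,j_u)$. With indices read cyclically, the decoy $a_u\to b_{u+1}$ lies in block $(i_u,j_{u+1})$. It was shown no later than the stages in which its endpoints were retired. Therefore
$$i_u+j_{u+1}\le i_u+j_u\qquad\text{and}\qquad i_u+j_{u+1}\le i_{u+1}+j_{u+1}.$$
So $j_u$ is nonincreasing and $i_u$ is nondecreasing around the cycle, and both must be constant. A block contains at most one trap, which forces $k=1$. Then $(a_1,b_1)$ is both a decoy and a trap. This is impossible, since that pair has a single bit.

*Regret.* In every phase at least $n/2$ blocks are open, so $|\Omega|\ge nd^2/2\ge2B$. The set $\Omega$ depends only on earlier draws of $\tau$ and of the $e_k$. Conditional on those draws, the bits on $\Omega$ are uniform and independent of $\omega$. Hence $(H(X)-B)/|\Omega|\ge1/2$. By Lem. 3 and $q\ge\Delta\sqrt T/(4n)$, the total expected regret is at least
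$$\frac{n^2}2\cdot\frac q{512\Delta}\,h^{-1}(1/2)\ \ge\ \frac{h^{-1}(1/2)}{4096}\,n\sqrt T .$$
Since $n\ge\min\{\sqrt K,K^2/B\}/1152$, this proves (b). $\square$

## B Appendix for Sec. 4

**Proof of Thm. 4.** A test finishes at a tick of its own pair, when both items are maximal in the menu and hence incomparable in $Q$. So $Q$ remains a partial order whatever the verdict, and there are at most $\binom K2$ successes. Each bin stores a tick counter, $\theta$, the index of a pair within the bin, and one test. This takes $O(\log(GN))$ bits per bin, which proves the memory bound.

Fix a cycle of some bin, and condition on the history before it draws $\theta$. Consider an auxiliary run in which this bin never again updates $Q$, with the same randomness for the outcomes and for the other bins. The auxiliary run is independent of $\theta$, and it agrees with the real run until the cycle ends.

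The cycle can fail only if the auxiliary run gives the bin $2GN$ further ticks by time $T$. Suppose it does. Among these ticks, at most $G(N-1)$ are among the last $N-1$ occurrences of their own pair. Every other value of $\theta$ leads to success. The cycle is therefore at least as likely to succeed as to fail.

Summing over cycles, the expected number of failures is at most $\binom K2$. At most one cycle per bin is unfinished at time $T$. The expected number of ticks is thus at most $3\binom K2\cdot2GN\le3GK^2N$.

If all verdicts are true, then $i_t^*$ is always $Q$-maximal in $S_t$, so every suboptimal round is a tick. By (1), false verdicts add at most $1$ to $\mathbb E[M_T]$. $\square$

## C Appendix for Sec. 5

### C.1 Technical lemmas

Throughout C.1 and C.2, all updates are truthful. Between refutations $\Gamma$ is fixed, and so are all colors. Two items of $C$ are incomparable in $>_\Gamma$ and are joined by no buffer arc. Consequently, every answer adds only new arcs, and every buffer arc joins items that are incomparable in $>_\Gamma$. We use the potential
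$$\Phi=\sum_a\lambda(a)\le\binom K2.$$

**Lemma 12.** *A refutation at level $s$ increases $\Phi$ by at least $2s^2d^2$.*

**Proof.** Write $D=sd$ and $(a,b)=(w_z,z)$. Let $I$ be the set of tails of the $2D$ chosen arcs entering $b$, and $J$ the set of heads of the $2D$ chosen arcs leaving $a$. The update adds the arcs $I\to b\to a\to J$. Below, $\lambda$, $\mu_s$ and $>_\Gamma$ refer to the state before the update.

*Case 1: $\chi_s(a,b)=0$.* Then $\mu_s(b)\le\lambda(a)<K$, so there are $D$ items $u>_\Gamma b$ with $\lambda(u)\le\lambda(a)$. After the update, each of them is above $J$ and above the $\lambda(a)$ items that were below $a$. These two sets are disjoint, because buffer arcs join incomparable items. Each of the $D$ values $\lambda(u)$ thus grows by at least $2D$.

*Case 2: $\chi_s(a,b)=k>0$.* All chosen arcs have color $k$. Hence $\lambda(u)<k$ for $u\in I$, and $\mu_s(v)\ge k$ for $v\in J$. By the definition of $\mu_s$, fewer than $D$ items $u>_\Gamma v$ have $\lambda(u)<k$. So for each $v\in J$, more than $D$ items of $I$ were not above $v$. After the update they all are, which gives at least $2D^2$ new relations. $\square$

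**Lemma 13.** *Let $\Lambda=\lfloor\log_2K\rfloor+2$. At all times, $|\mathcal H_s|\le6K\Lambda sd$.*

**Proof.** Suppose that $k=\chi_s(a,b)>0$ is an odd multiple of $2^j$. Both $k-2^j$ and $k+2^j$ are multiples of $2^{j+1}$, so neither lies in $(\lambda(a),\mu_s(b)]$. Thus $k$ is the least multiple of $2^j$ exceeding $\lambda(a)$, and the greatest one not exceeding $\mu_s(b)$. In particular, $j$ and either endpoint determine $k$. Including color $0$, at most $\Lambda$ colors leave any item, and at most $\Lambda$ enter it.

Create an account for each item, direction and possible color. There are at most $2K\Lambda$ accounts. An arc $a\to b$ is added to $\mathcal H_s$ only if $a,b\in C$ and $s(b)<s$. So $(a,b)$ was not $s$-guarded just before that answer. At that moment, either $a$ had fewer than $2sd$ outgoing arcs of its color, or $b$ had fewer than $2sd$ incoming ones. Charge the arc to the corresponding account.

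An account is charged only in answers before which it has fewer than $2sd$ arcs, and one answer adds at most $s$ arcs at any item. Each account therefore receives at most $2sd+s\le3sd$ charges before the buffer is emptied. $\square$

### C.2 Proofs of Lems. 8 and 9

**Proof of Lem. 8.** *Bets are valid.* All stored arcs are true, so $C$ contains the best item of $S$. When the ledger bets, fewer than $2s$ items have level below $s$, for each scale $s$. Taking $s=1$ shows that every item other than the champion has positive level, and so has a witness.

Fewer than $4s$ items have level exactly $s$. This follows from the same rule if $2s$ is a scale, and from $4s>K$ otherwise. Hence
$$\sum_z\pi_z\le\sum_{s=1,2,4,\dots}\frac{4s}{8s^2}\le1 .$$

*Price and updates.* Let $s_1,s_2,\dots$ be the levels of the refutations. Lem. 12 gives
$$\sum_is_i^2\le\frac{K^2}{4d^2}.\tag{2}$$
The total price is $8\sum_is_i^2\le2K^2/d^2$. Since $d^2\ge K$, there are at most $K/4$ refutations. At most $\binom K2$ answers occur in a row, because each adds a new buffer arc. The number of updates is therefore at most $K^3$.

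*Memory.* By (2) and $d^2\ge K$,
$$|\Gamma|\le\sum_i(4s_id+1)\le\frac{5K^2}{4d}\le2Kd .$$
We store $\mathcal H_s$ as its list of answers. Each answer takes $2s$ item names and contributes $s^2$ distinct arcs. By Lem. 13, the list holds at most $12K\Lambda d$ names. There are at most $\Lambda$ scales, and a name takes $O(\log K)$ bits. The total is $O(Kd\log^3K)$ bits.

Responses and updates require only a transitive closure, sorting and counting, so they take polynomial time. $\square$

**Proof of Lem. 9.** Store the list $\Gamma$ of arcs supplied by refutations. Say that $w$ *leads* $z$ if at least half of the linear extensions of $\Gamma$ put $w$ above $z$. Of any two items, one leads the other. So at most one item of $S$ is led by no other item of $S$.

Always bet, with $C=S$. Take that item as champion if it exists, and any item otherwise. Give every other $z$ a witness in $S$ that leads it, and put $\pi_z=1/m$. A refutation removes at least half of the linear extensions, while the true order survives. There are thus at most $\log_2K!\le K\log_2K$ updates. Each has price $m$ and takes $O(\log K)$ bits. $\square$

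### C.3 Proof of Lem. 7

Besides the ledger, the algorithm stores at most $K$ tests, the menu and item of the open audit, and a constant number of counters. This takes $O(K\log N+\log T)$ bits.

We analyze the run in which every verdict is replaced by the truth. By (1), this changes $\mathbb E[M_T]$ by at most $1$.

Condition on the start of a sweep. The menus are fixed, and the ledger does not change until the sweep ends. Each coming round therefore has a determined type: an *ask*, a *right* bet ($c=i_t^*$), or a *wrong* bet. The *plan* of the sweep is the interval it would occupy without updates, cut off at $T$. Given $\xi$, the scout rounds and the first round meeting the scout's condition in step 2(d) are also determined, regardless of the audits. The *short plan* is the plan cut off after that round, if there is one. The actual sweep is a prefix of the short plan.

A sweep has at most $KN$ scout rounds, $K^2N$ audit duels and $K^2N$ asks. Every other suboptimal round is a free round with a wrong bet.

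**Step 1: wrong bets that recur.** Consider a free round $t$ of the short plan with a wrong bet, and put $z=i_t^*$. Then $z\in C\setminus\{c\}$ and $z\succ w_z$. Call $t$ *exposed* if at least $N$ free rounds of its window, from $t$ onward and within the short plan, have both $z$ and $w_z$ in their menu. Each pair accounts for at most $N-1$ unexposed rounds per window. A sweep thus contains at most $K^4N$ free wrong rounds that are not exposed.

Condition on $\xi$ and on the history up to the start of a window that the sweep reaches. For an exposed round $t$ of this window, the algorithm selects position $t$ and item $z=i_t^*$ with probability $\pi_z/W$. In that event the audit finishes within the window and yields a refutation of price $1/\pi_z$. These events are disjoint for different $t$. The expected price collected in the window is therefore at least its number of exposed rounds divided by $W$. Summing over all windows gives
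$$\mathbb E[\text{number of exposed rounds played}]\le WF.\tag{3}$$

**Step 2: busy sweeps.** Call a sweep *busy* if its plan contains at least $K^2N$ rounds that are asks or wrong bets. This property is determined before $\xi$ is drawn. Each choice of scout produces at most $(K-1)N$ scout rounds in the plan. A busy plan therefore contains an ask or a wrong bet, at some round $t$, that is free under every choice of scout.

If round $t$ asks about $Z$, consider the scout ranked $|Z|/2$ from the top of $Z$. If it is a wrong bet, consider the scout $i_t^*$. In both cases all of that scout's tests within $S_t$ have finished, so an update occurs by round $t$. A busy sweep thus ends in an update with probability at least $1/K$, and the expected number of busy sweeps is at most $KU$. Apart from exposed rounds, each has at most
$$KN+2K^2N+K^4N\le2K^4N$$
suboptimal rounds.

**Step 3: the other sweeps.** A sweep that is not busy has at most $3K^2N$ suboptimal rounds. It cannot reach $K^2N$ asks. So it ends in an update, reaches time $T$, or lasts $K^2W$ rounds. There are at most $U+1+T/(K^2W)$ such sweeps.

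Adding (3), the bounds of Steps 2 and 3, and the contribution of false verdicts, we obtain
$$\mathbb E[M_T]\le WF+2K^5UN+3K^2N(U+1)+\frac{3NT}W+1 .$$
With $W=\lceil\sqrt{NT/F}\rceil$ and $K\ge2$, this is at most $4\sqrt{FNT}+F+3K^5UN$. $\square$
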